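# THE WORST-CASE ACCURACY OF CONVEX/EDGE-OPTIMAL DECOMPOSITION BOUNDS FOR STANDARD QUADRATIC OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bomze, Locatelli and Tardella bound the minimum of a quadratic form over the simplex by splitting the form into a convex part and a part with a triangle-free convexity graph. They ask how further parts, or copositive cuts, should be chosen. We determine what the best choice can guarantee. Errors are relative to the range of the objective, and all values are limits as the dimension $n$ grows.

With one triangle-free part the worst-case error is exactly $3/4$, and $o(\log n)$ parts do no better. It falls to exactly $9/16$ when the number of parts grows faster than $\log n$, and no number of such parts goes further. No fixed number of Motzkin–Straus cuts, from graphs of any clique number, gets below $\pi^2/6-1$, and this constant is sharp. For Hoffman–Pereira cuts we find the exact error for every fixed number of cuts. It is $(\sqrt5-1)/2$ for one cut and decreases to $1/2$, which is also the value for unlimited cuts.

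**Key Words:** standard quadratic optimization, decomposition bounds, copositive cuts, Ramsey theory, random graphs.

## 1 Introduction

For a symmetric $n\times n$ matrix $Q$, the standard quadratic optimization problem asks for

$$\ell_Q=\min\{x^\top Qx: x\in\Delta\},\qquad \Delta=\{x\in\mathbb R^n_+: e^\top x=1\},$$

where $e$ is the all-ones vector. The problem is NP-hard, so efficiently computable lower bounds are of interest.

Bomze, Locatelli and Tardella [7] showed that the copositive (doubly nonnegative) bound $\ell_Q^{\rm cop}$ is the best bound obtained by splitting $Q$ into a convex part and a part with a smallest entry on its diagonal. Their strongest bound, the convex/edge-optimal decomposition (cved) bound, lets the second part be strictly convex along a triangle-free set of edges of $\Delta$. They leave open how to choose that set, how to choose further parts, and how many copositive cuts to add [7, Sections 7.3, 7.4 and 6.2].

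We answer these questions in the worst case for three families of parts. The parts may depend on $Q$ in any way, with no limit on the time spent finding them. The table gives the worst-case relative error with $m$ parts as $n\to\infty$. Definitions are in Sections 1.1 and 2.

| Parts | Number $m$ | Error | Theorem |
|---|---|---|---|
| triangle-free | $1\le m=o(\log n)$ | $3/4$ | 4 |
| triangle-free | $m/\log n\to\infty$, or unlimited | $9/16$ | 3 |
| Motzkin–Straus | infimum over fixed $m$ | $\pi^2/6-1$ | 1 |
| Hoffman–Pereira | fixed | $\mu_m$, with $\mu_1=(\sqrt5-1)/2$ | 2 |
| Hoffman–Pereira | $m\to\infty$, or unlimited | $1/2$ | 3 |

The closest earlier guarantee is due to Bomze and de Klerk [5]. Level $r$ of their linear and semidefinite hierarchies has relative error at most $1/(r+1)$. For $\ell_Q^{\rm cop}$, and hence for the cved bound, this gives $1$, and Alon's triangle-free graphs [1] show that $1$ is sharp for $\ell_Q^{\rm cop}$. Level one has error at most $1/2$. Our upper bounds do not beat that value. Their purpose is to show that our lower bounds are exact.

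Cuts from graphs with known clique number were developed in [6]. The matrices of Hoffman and Pereira [11] were used for separation in [4], and their sum-of-squares certificates are studied in [2]. Their diagonal scalings include all extreme copositive matrices whose minimal zeros all have two positive coordinates [10]. We know of no earlier determination of the worst-case relative error for any of these families.

Section 2 puts the bounds in conic form, and Section 3 gives explicit rules for choosing the parts. Matching instances come from Ramsey theory in Section 4 and from sparse random graphs in Section 5. Section 6 compares the results.

### 1.1 Notation and families of cuts

Let $E=ee^\top$, and let $e^i$ be the $i$th unit vector. We write $\mathcal P$ and $\mathcal N$ for the cones of positive semidefinite and of nonnegative symmetric matrices, and $A\bullet B={\rm trace}(AB)$. Inequalities between matrices are entrywise. A matrix $C$ is *copositive* if $\ell_C\ge0$.

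A graph $F$ is identified with its edge set. Its adjacency matrix is $A_F$, and $F(z)$ is the neighborhood of the vertex $z$. The *convexity graph* of a symmetric matrix $T$ consists of the pairs $ij$ with $t_{ii}+t_{jj}>2t_{ij}$. The following fact is known [15, 18].

**Lemma 1** *The value $\ell_T$ is attained at a point whose support is a clique of the convexity graph of $T$.*

**Proof.** Take a minimizer with smallest support. If the support contains a non-adjacent pair $ij$, the form is concave along $e^i-e^j$. One end of the feasible segment in that direction is then a minimizer with smaller support. □

We use three families of copositive matrices:

- TF: the matrices $E-2A_F$ with $F$ triangle-free;
- MS: the matrices $E-\frac{k}{k-1}A_F$, where $k\ge2$ is an integer and $F$ has clique number at most $k$ [15];
- HP: the symmetric matrices with unit diagonal and entries in $\{-1,0,1\}$ in which $t_{ik}=t_{jk}=-1$ implies $t_{ij}=1$ [11].

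Both MS and HP contain TF. Each family is closed under taking principal submatrices, and its members have unit diagonal and entries in $[-1,1]$.

## 2 Decomposition bounds with $m$ parts

For $\mathcal F\in\{{\rm TF},{\rm MS},{\rm HP}\}$, let $\mathcal K(\mathcal F,m)$ be the set of matrices

$$P+N+\sum_{r=1}^m D_rT_rD_r,\qquad P\in\mathcal P,\ N\in\mathcal N,\ T_r\in\mathcal F, \tag{1}$$

where the $D_r$ are nonnegative diagonal matrices. For $m=\infty$ we allow any finite number of terms. Put $u_Q=\max_i q_{ii}$ and define

$$\ell_Q^{\mathcal F,m}=\sup\{\lambda: Q-\lambda E\in\mathcal K(\mathcal F,m)\},\qquad
\varepsilon_{\mathcal F}(n,m)=\sup_Q\frac{\ell_Q-\ell_Q^{\mathcal F,m}}{u_Q-\ell_Q}.$$

The last supremum is over matrices of order $n$ with $u_Q>\ell_Q$. If $u_Q=\ell_Q$, then $Q\ge\ell_QE$ and all our bounds are exact. Clearly $\ell_Q^{\rm cop}=\ell_Q^{\mathcal F,0}\le\ell_Q^{\mathcal F,m}\le\ell_Q$.

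All results remain true with $\max_\Delta x^\top Qx$ in place of $u_Q$. This maximum is at least $u_Q$, and it equals $u_Q$ on our instances.

The bound $\ell_Q^{{\rm TF},m}$ covers all decompositions with $m$ triangle-free parts, even without the constant diagonal imposed in [7, Section 7.3].

**Lemma 2** *Let $Q=S+V+T_1+\dots+T_m$. Suppose that $x^\top Sx$ is convex on $\Delta$, that $V$ has a smallest entry on its diagonal, and that each $T_r$ has a triangle-free convexity graph. Then*

$$\ell_S+\ell_V+\sum_r\ell_{T_r}\le\ell_Q^{{\rm TF},m}.$$

**Proof.** Let $x$ attain $\ell_S$. First-order optimality gives $g=Sx-\ell_Se\ge0$. With $\Pi=I-xe^\top$, whose range lies in $e^\perp$,

$$S-\ell_SE=\Pi^\top S\Pi+ge^\top+eg^\top\in\mathcal P+\mathcal N.$$

Also $V-\ell_VE\in\mathcal N$. Finally, let $C=T_r-\ell_{T_r}E$ have convexity graph $F$, and put $d_i=\sqrt{c_{ii}}$. Copositivity gives $c_{ij}\ge-d_id_j$, while $c_{ij}\ge(c_{ii}+c_{jj})/2\ge d_id_j$ for $ij\notin F$. Thus $C\ge D(E-2A_F)D$ with $D={\rm Diag}(d)$. Adding these relations proves the claim. □

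Our upper bounds use only inequalities $Q-\lambda E\ge\sum_r y_rT_r$ with scalars $y_r\ge0$. For $T_r\in{\rm TF}$ such an inequality yields a decomposition as in Lemma 2 of value at least $\lambda$. Indeed, let $S$ be $\lambda E$ plus the diagonal of the slack matrix, and let $V$ be the rest of the slack. So our constants for TF are also those of the best decomposition bounds.

### 2.1 Test instances

A *pattern* is a symmetric matrix $C$ with unit diagonal and entries in $[-1,1]$. We view it as a labelled graph whose edges are the pairs with $c_{ij}<1$ and whose labels are the entries $c_{ij}$. By Lemma 1, a pattern is copositive if and only if all its cliques are.

If $C\neq E$ is a copositive pattern of order at most $n$ and $\mu\ge0$, then

$$C+\mu E\notin\mathcal K(\mathcal F,m)\quad\Longrightarrow\quad\varepsilon_{\mathcal F}(n,m)\ge\mu. \tag{2}$$

Indeed, adding isolated vertices preserves the hypotheses, and then $\ell_C^{\mathcal F,m}\le-\mu$ and $0\le\ell_C<u_C=1$.

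We will twice need to remove the scalings. Suppose that $C$ is a pattern, $0\le\mu\le1$, and $C+\mu E$ has the form (1). Put $v_i=((D_1)_{ii},\dots,(D_m)_{ii})$. Comparing diagonals gives $p_{ii}\le2$ and $|v_i|^2\le2$.

For $0<\delta\le1$, the usual volume argument splits the Euclidean ball of radius $\sqrt2$ in $\mathbb R^m$ into at most $(7/\delta)^m$ *cells* of diameter at most $\delta$. Suppose that the $v_i$ with $i\in U$ lie in one cell. Fix $h\in U$ and put $y_r=(v_h)_r^2$, so that $\sum_ry_r\le2$. For $i,j\in U$,

$$\sum_r|(v_i)_r(v_j)_r-y_r|\le|v_i-v_h||v_j|+|v_h||v_j-v_h|\le3\delta.$$

Therefore

$$c_{ij}+\mu\ \ge\ p_{ij}+\sum_r y_r(T_r)_{ij}-3\delta\qquad\text{for all } i,j\in U. \tag{3}$$

## 3 Rules for choosing the parts

Let $u_Q>\ell_Q$ and $s\ge2$. Let $\hat\ell$ be the minimum of $x^\top Qx$ over points of $\Delta$ with at most $s$ positive coordinates. Then $\ell_Q\le\hat\ell<u_Q$, because $\hat\ell=u_Q$ would force $Q\ge u_QE$. Put $C=(Q-\hat\ell E)/(u_Q-\hat\ell)$. An inequality

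$$C+\mu E\ge\sum_{r=1}^m y_rT_r,\qquad y_r\ge0,\ T_r\in\mathcal F, \tag{4}$$

with $\mu\ge0$ gives

$$\ell_Q^{\mathcal F,m}\ge\hat\ell-\mu(u_Q-\hat\ell)\ge\ell_Q-\mu(u_Q-\ell_Q).$$

So it suffices to establish (4).

We have $0\le c_{ii}\le1$ and $c_{ij}\ge-1$. If $s\ge3$, evaluating $C$ at $e^i+e^j+te^k$ gives, for distinct $i,j,k$ and $t\ge0$,

$$2+t^2+2c_{ij}+2t(c_{ik}+c_{jk})\ge0. \tag{5}$$

With $s=3$, each rule below takes $\mathcal O(n^3+mn^2)$ arithmetic operations.

### 3.1 Threshold graphs

**Proposition 1** *For all $n$ and all finite $m\ge0$,*

$$\varepsilon_{\rm MS}(n,m)\le\frac1{m+1}+\sum_{k=2}^{m+1}\frac1{k^2}.$$

*Moreover, $\varepsilon_{\rm TF}(n,1)\le3/4$.*

**Proof.** Take $s=m+2$. For $2\le k\le m+1$, let $F_k$ consist of the pairs with $c_{ij}<-1/k$. This graph has no clique of size $k+1$, since $C$ would be negative at its indicator vector. Give $E-\frac{k}{k-1}A_{F_k}$ the weight $1/k^2$. With $\mu$ equal to the asserted bound, the slack in (4) is

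$$C+\frac1{m+1}E+\sum_{k=2}^{m+1}\frac1{k(k-1)}A_{F_k}.$$

Only entries with $c_{ij}<-1/(m+1)$ need checking. Let $k$ be the first index with $ij\in F_k$. Then $c_{ij}\ge-1/(k-1)$, and the sum contributes $1/(k-1)-1/(m+1)$. So the slack is nonnegative. For $m=1$ the only part lies in TF, and $\mu=3/4$. □

### 3.2 Random triangle-free graphs

The next rule combines a threshold with a bipartition, as Krivelevich [13] did in rounding fractional triangle covers.

**Proposition 2** *For all $n$ and all finite $m\ge1$, we have $\varepsilon_{\rm TF}(n,m)\le9/16+\sqrt{(\ln n)/m}$.*

**Proof.** Take $s=3$ and put $w_{ij}=-(8c_{ij}+1)/7\le1$. With $t=1/2$, inequality (5) reads

$$2w_{ij}+w_{ik}+w_{jk}\le2. \tag{6}$$

Choose $\theta$ uniformly in $(0,1/2)$ and, independently, a uniformly random bipartition of the vertices. Put $ij$ in $F$ if $w_{ij}>1-\theta$, or if $w_{ij}>\theta$ and $i,j$ lie on different sides.

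A triangle of $F$ would have an edge $ij$ within one side. Then $w_{ij}>1-\theta$ and $w_{ik},w_{jk}>\theta$, contrary to (6). So $F$ is triangle-free. A pair of weight $w\in[0,1/2]$ is chosen with probability $2w/2=w$. A pair of weight $w\in[1/2,1]$ is chosen with probability $(2w-1)+(2-2w)/2=w$.

Draw $F_1,\dots,F_m$ independently, and let $\bar A$ be their average adjacency matrix. Put $\xi=\sqrt{(\ln n)/m}$. By Hoeffding's inequality, $\bar A_{ij}<w_{ij}-\xi$ has probability at most $n^{-2}$. So with probability at least $1/2$ this happens for no pair.

In that event take $T_r=E-2A_{F_r}$, $y_r=7/(16m)$ and $\mu=9/16+\xi$. The slack in (4) is $C+(\frac18+\xi)E+\frac78\bar A\ge0$. □

### 3.3 Hoffman–Pereira parts

For $\mu\ge1/2$, define

$$a_1=\mu,\qquad b_r=2a_r^2-1,\qquad a_{r+1}=b_r+2\mu. \tag{7}$$

The number $a_{m+1}$ is continuous and strictly increasing in $\mu$. It equals $1/2$ at $\mu=1/2$ and is at least $1$ at $\mu=1$. Let $\mu_m\in(1/2,1]$ be the unique value for which $a_{m+1}=1$. Then

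$$\mu_0=1,\qquad \mu_1=\frac{\sqrt5-1}2,\qquad \mu_2\approx0.543.$$

Since $a_{r+1}-\frac12\ge2(a_r-\frac12)$, we have $\mu_m\le\frac12+2^{-m-1}$. Moreover, for $\mu=\mu_m$,

$$-1=-a_{m+1}<\dots<-a_1<-\tfrac12<b_1<\dots<b_m<1.$$

**Proposition 3** *For all $n$ and all finite $m\ge0$, we have $\varepsilon_{\rm HP}(n,m)\le\mu_m$.*

**Proof.** For $m=0$ use $C+E\ge0$. Otherwise take $s=3$ and $\mu=\mu_m$. Let $T_r$ have unit diagonal and off-diagonal entries

$$(T_r)_{ij}=\begin{cases}-1&\text{if } c_{ij}<-a_r,\\ 1&\text{if } c_{ij}>b_r,\\ 0&\text{otherwise.}\end{cases}$$

If $c_{ik},c_{jk}<-a_r$, then (5) with $t=2a_r$ gives $c_{ij}>b_r$. Hence $T_r\in{\rm HP}$.

Put $y_r=a_{r+1}-a_r$, so that $y_1+\dots+y_r=a_{r+1}-\mu=b_r+\mu$. We check (4) entry by entry.

- On the diagonal the right-hand side is $1-\mu\le\mu$.
- If $-a_1\le c_{ij}\le b_1$, it is $0\le c_{ij}+\mu$.
- If $r$ is the last index with $c_{ij}>b_r$, it is $b_r+\mu<c_{ij}+\mu$.
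- If $r$ is the last index with $c_{ij}<-a_r$, it is $\mu-a_{r+1}\le c_{ij}+\mu$. □

## 4 Bounds with a fixed number of parts

The rules of Sections 3.1 and 3.3 treat equal off-diagonal entries of $Q$ alike. We now construct instances on which every decomposition with a fixed number of parts must do the same on some hard principal submatrix. Two published results are needed.

**Ramsey theorem (Nešetřil and Rödl [16]).** *Let $L$ be finite. Let $\mathcal G$ be the class of finite graphs, with edges labelled by $L$, that contain no member of a given set of labelled complete graphs. For every $B'\in\mathcal G$ and every finite number of colors there is $C\in\mathcal G$ with the following property. Each coloring of the vertices and edges of $C$ admits an induced labelled copy of $B'$ in which all vertices have one color and equally labelled edges have equal colors.*

This form follows from their theorem for ordered structures, applied once for vertices and once for each label.

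**Triangle-free expanders (Alon [1]).** *For every $\delta>0$ there is a triangle-free regular graph of some degree $k\ge1$ whose least eigenvalue is at least $-\delta k$.*

**Lemma 3** *Fix $\mathcal F$, a finite $m$, a number $\eta\in(0,1)$, and a copositive pattern $B$ with nonempty label set $L$. There is a copositive pattern $C\ne E$ with the following property. If $0\le\mu\le1$ and $C+\mu E\in\mathcal K(\mathcal F,m)$, then there are $y_1,\dots,y_m\ge0$ with $\sum_ry_r\le2$, and functions $\tau_r:L\to[-1,1]$, such that:*

*(i) for each $r$, some $T\in\mathcal F$ satisfies $t_{ij}=\tau_r(b_{ij})$ on all edges of $B$;*

*(ii) $\sum_r y_r\tau_r(c)\le c+\mu+\eta$ for all $c\in L$.*

**Proof.** Let $\Gamma$ be Alon's graph for $\delta=\eta/5$. For $c\in L$, let $\Gamma_c$ be a copy of $\Gamma$ with all edges labelled $c$. The disjoint union $B'$ of $B$ and the $\Gamma_c$ is copositive by Lemma 1. Apply the Ramsey theorem with $\lceil(7/\delta)^m\rceil$ colors, forbidding the complete patterns that are not copositive. The resulting pattern $C$ is copositive.

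Given a representation (1) of $C+\mu E$, color the vertex $i$ by the cell of $v_i$. Color the edge $ij$ by the signs of $(T_1)_{ij},\dots,(T_m)_{ij}$. Within any one matrix of our families, the sign of an entry determines its value. So on the edges of the resulting copy of $B'$ we have $(T_r)_{ij}=\tau_r(c_{ij})$ for some functions $\tau_r$. This gives (i), and (3) holds on the copy.

The restriction of $P$ to $\Gamma_c$ has nonnegative inner product with $A_\Gamma+\delta kI\in\mathcal P$. Since $p_{ii}\le2$, some edge of $\Gamma_c$ has $p_{ij}\ge-2\delta$. At this edge, (3) gives (ii). □

### 4.1 Motzkin–Straus cuts

**Theorem 1** *For every fixed finite $m$, we have $\liminf_{n\to\infty}\varepsilon_{\rm MS}(n,m)\ge\pi^2/6-1$. No larger constant is valid for all fixed $m$.*

**Proof.** The second assertion follows from Proposition 1. For the first, fix $0\le\mu<\pi^2/6-1$. Since

$$\sum_{k\ge2}\frac1{k(k-1)^2}=\sum_{j\ge1}\Big(\frac1{j^2}-\frac1{j(j+1)}\Big)=\frac{\pi^2}6-1,$$

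we can choose $K$ and $\eta>0$ with

$$\mu+\eta+\frac2K<\sum_{k=2}^K\frac1{k(k-1)^2}. \tag{8}$$

Let $B$ be the disjoint union of cliques of sizes $k=2,\dots,K$, where the clique of size $k$ has label $c_k=-1/(k-1)$. Each clique is positive semidefinite, so $B$ is copositive. Take $C$ from Lemma 3, and suppose that $C+\mu E\in\mathcal K({\rm MS},m)$.

By (i), for each $r$ there is $k_r\ge2$ such that $1-\tau_r(c_k)$ equals $0$ or $k_r/(k_r-1)$, and equals $0$ when $k>k_r$. Since $\sum_{k=2}^{j}\frac1{k(k-1)}=1-\frac1j$,

$$\sum_{k=2}^K\frac{\tau_r(c_k)}{k(k-1)}\ \ge\ 1-\frac1K-\frac{k_r}{k_r-1}\Big(1-\frac1{k_r}\Big)=-\frac1K.$$

Sum (ii) over the labels $c_k$ with weights $1/(k(k-1))$. This gives

$$-\frac2K\le\mu+\eta-\sum_{k=2}^K\frac1{k(k-1)^2},$$

contrary to (8). Now apply (2). □

### 4.2 Hoffman–Pereira cuts

**Theorem 2** *For every fixed finite $m\ge0$, we have $\lim_{n\to\infty}\varepsilon_{\rm HP}(n,m)=\mu_m$.*

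**Proof.** Proposition 3 gives the upper bound. Fix $\mu\ge0$ and $\eta>0$ with $\mu+\eta<\mu_m$, and let $a_s,b_s$ be the numbers (7) for $\mu_m$. Let $B$ be the disjoint union of

- one edge with label $-a_{m+1}=-1$;
- a triangle with labels $(-a_q,-a_q,b_s)$ for each $1\le q\le s\le m$;
- a triangle with labels $(b_s,b_s,b_s)$ for each $1\le s\le m$.

The triangle $(-a_q,-a_q,b_q)$ is the Gram matrix of the vectors $(-1,0)$ and $(a_q,\pm\sqrt{1-a_q^2})$. Raising $b_q$ to $b_s$ preserves copositivity. The triangles of the last kind are positive semidefinite because $-1/2<b_s<1$. Thus $B$ is copositive.

Take $C$ from Lemma 3, and suppose that $C+\mu E\in\mathcal K({\rm HP},m)$. For $0\le s\le m+1$, put

$$J_s=\{r:\tau_r(-a_q)=-1\text{ for some }1\le q\le s\},\qquad Y_s=\sum_{r\in J_s}y_r.$$

Let $1\le s\le m$. By (i), the triangles of the first kind force $\tau_r(b_s)=1$ for $r\in J_s$. Those of the second kind force $\tau_r(b_s)\ge0$ for all $r$. So (ii) at $c=b_s$ gives

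$$Y_s\le b_s+\mu_m=a_{s+1}-\mu_m.$$

The inequality $Y_s\le a_{s+1}-\mu_m$ also holds for $s=0$, where both sides vanish.

On the other hand, (ii) at $c=-a_{s+1}$ gives $-Y_{s+1}<\mu_m-a_{s+1}$. Hence $Y_{s+1}>Y_s$ for $0\le s\le m$, and

$$J_0\subsetneq J_1\subsetneq\dots\subsetneq J_{m+1}\subseteq\{1,\dots,m\}.$$

This is impossible, and (2) completes the proof. □

## 5 Bounds with a growing number of parts

Frankl and Rödl [8] used sparse random graphs to obtain $K_4$-free graphs whose triangle-free subgraphs contain little more than half of the edges. We superimpose random graphs of different densities, so that some types of triangles are abundant while others can be deleted.

Throughout this section $n$ is large and $\gamma=n^{-0.009}$. Products of vectors are componentwise. We write $\langle f\rangle=\frac1n\sum_if_i$ and $\|f\|=\langle f^2\rangle^{1/2}$.

A pair of graphs $(F,F')$ is *compatible* if no neighborhood $F(z)$ spans an edge of $F'$. In particular, $(F,F)$ is compatible if and only if $F$ is triangle-free.

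### 5.1 The random instances

The first lemma uses the container argument of Kleitman and Winston [12]. Its use for transferring extremal results to random graphs follows [3, 17].

**Lemma 4** *There is a family $\mathcal R$ of graphs on $\{1,\dots,n\}$, with $\ln|\mathcal R|\le2n^{1.53}\ln n$, that has the following property. Let $(F,F')$ be compatible, with $|F'|\le\rho n^2$ and $\rho\ge n^{-0.51}$. Then there is $R\in\mathcal R$ such that $F\subseteq R$ and every neighborhood $R(z)$ spans at most $\gamma\rho n^2/2$ edges of $F'$.*

**Proof.** Form $F''$ by keeping each edge of $F'$ independently with probability $n^{-0.51}/\rho$. With probability at least $1/2$ we have $|F''|\le2n^{1.49}$.

A set spanning more than $\gamma\rho n^2/2$ edges of $F'$ spans at least $2n^{1.47}$ edges of $F''$ in expectation. By Chernoff's bound, it spans at most $n^{1.47}$ with probability at most $\exp(-n^{1.47}/4)$. There are at most $2^n$ such sets. So we can fix $F''$, with at most $2n^{1.49}$ edges, in which each of them spans more than $n^{1.47}$ edges.

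For a vertex $z$, start with $Z_z=\emptyset$ and $\Omega=\{1,\dots,n\}$. While some vertex of $F(z)$ has more than $n^{0.47}$ neighbors in $\Omega$ in the graph $F''$, add it to $Z_z$ and delete those neighbors from $\Omega$. This takes at most $n^{0.53}$ steps. By compatibility, no vertex of $F(z)$ is deleted.

Let $U_z$ consist of the vertices of the final set $\Omega$ that have at most $n^{0.47}$ neighbors in $\Omega$ in the graph $F''$. Then $F(z)\subseteq U_z$. The set $U_z$ spans at most $n^{1.47}$ edges of $F''$, hence at most $\gamma\rho n^2/2$ edges of $F'$.

Let $R$ consist of the pairs $xz$ with $x\in U_z$ and $z\in U_x$. It has the required properties, and it is determined by $F''$ and the sets $Z_z$. The logarithm of the number of choices for these is at most

$$4n^{1.49}\ln n+n^{1.53}\ln(n+1)\le2n^{1.53}\ln n.\qquad\Box$$

Put $\rho_1=n^{-0.45}$, $\rho_2=n^{-0.51}$ and $\rho_3=n^{-0.6}$. Given graphs $G_1,G_2,G_3$ and any graph $F$, write

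$$W_k=\frac{A_{G_k}}{\rho_kn^2},\qquad W_k^F=\frac{A_{F\cap G_k}}{\rho_kn^2}.$$

**Lemma 5** *For all large $n$ there are graphs $H_k\subseteq G_k$, $k=1,2,3$, such that:*

*(a) $|f^\top W_kg-\langle f\rangle\langle g\rangle|\le\gamma\|f\|\|g\|$ for all $f,g\in\mathbb R^n$;*

*(b) $f^\top W_1^Rf\le n^{-2}f^\top A_Rf+\gamma$ for all $R\in\mathcal R$ and $f\in[0,1]^n$;*

*(c) $E\bullet(W_k-W_k^{H_k})\le\gamma$;*

*(d) $H_1\cap H_2=\emptyset$, and $H_1\cup H_2$ has no $K_4$ and no triangle with two or more edges in $H_2$;*

*(e) $H_1\cap H_3=\emptyset$, and no triangle of $H_1\cup H_3$ has an edge in $H_3$.*

**Proof.** Let the $G_k$ be independent random graphs with edge probabilities $\rho_k$. We show that all properties hold with probability $1-o(1)$.

The matrix Bernstein inequality [19] shows that $A_{G_k}$ differs from its mean by at least $t$ in operator norm with probability at most $2n\exp(-t^2/(2n\rho_k+2t/3))$. Take $t=\gamma n\rho_k/2$, and note that $\gamma^2n\rho_k\ge n^{0.38}$. With high probability, $A_{G_k}-\rho_kE$ therefore has norm at most $\gamma n\rho_k$. This is (a).

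The difference of the two sides of (b) is affine in each coordinate of $f$. So it suffices to consider $f\in\{0,1\}^n$. For fixed $R$ and $f$, failure means that a binomial variable with mean at most $\rho_1n^2/2$ exceeds its mean by $\gamma\rho_1n^2/2$. This has probability at most

$$\exp(-\gamma^2\rho_1n^2/6)=\exp(-n^{1.532}/6).$$

A union bound over the $2^n|\mathcal R|$ choices proves (b).

For $k=2,3$, obtain $H_k$ by deleting all edges in triangles of $G_k$. Obtain $H_1$ by deleting each edge of $G_1$ that

- belongs to $G_2\cup G_3$;
- joins two vertices with a common neighbor in $G_2$;
- lies in a $K_4$ of $G_1\cup G_2$; or
- lies in a triangle of $G_1\cup G_3$ with another edge in $G_3$.

As $H_2$ and $H_3$ are triangle-free, any configuration excluded in (d) or (e) would contain an edge of $H_1$ of one of these kinds. So (d) and (e) hold.

Given that a pair is an edge of $G_k$, it is deleted with probability

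$$\mathcal O(\rho_2+n\rho_2^2+n^2\rho_1^5+n\rho_1\rho_3)=\mathcal O(n^{-0.02})=o(\gamma).$$

Markov's inequality gives (c). □

We fix these graphs from now on. Füredi [9] showed that the edges of a graph and its pairs of vertices with disjoint neighborhoods together number at most $n^2/2$. Thus $|F|+|F'|\le n^2/2$ for compatible pairs. We need a vertex-weighted version in which $F$ and $F'$ are measured in possibly different sparse graphs.

**Proposition 4** *Let $k\in\{1,2\}$ and let $(F,F')$ be compatible. For every $d\in\mathbb R^n_+$,*

$$d^\top\big(W_1^F+W_k^{F'}\big)d\le\langle d\rangle^2+13\gamma^{1/6}\|d\|^2.$$

**Proof.** Write $W'=W_k^{F'}$. By (a), $|G_k|\le\rho_kn^2$. Apply Lemma 4 to $(F,F'\cap G_k)$ with $\rho=\rho_k$, and let $\chi_z$ be the indicator vector of $R(z)$. Then $\chi_z^\top W'\chi_z\le\gamma$ for all $z$.

First consider $f\in[0,1]^n$, and put $\beta_z=\langle f\chi_z\rangle$. Since $F\subseteq R$, property (b) gives

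$$f^\top W_1^Ff\le\langle f\beta\rangle+\gamma. \tag{9}$$

For $0\le g\le\chi_z$, split $f$ into $f\chi_z$ and $f-f\chi_z$. Applying $W'\le W_k$ and (a) to the second part gives

$$g^\top W'f\le\langle g\rangle\big(\langle f\rangle-\beta_z\big)+2\gamma. \tag{10}$$

Put $\kappa=\sqrt\gamma$ and $\phi_x=f_x/(\beta_x+\kappa)$. Then $\kappa\phi\in[0,1]^n$, and the symmetry of $R$ gives

$$f=\kappa\phi+\frac1n\sum_zf_z\,\phi\chi_z.$$

Substitute this for the left factor of $f^\top W'f$. Bound the first term by (a), and the others by (10) with $g=\kappa\phi\chi_z$. The result is

$$f^\top W'f\le\langle f\rangle^2+3\kappa-\frac1{n^2}\sum_{x,z}(A_R)_{xz}f_xf_z\frac{\beta_z}{\beta_x+\kappa}. \tag{11}$$

Pairing $(x,z)$ with $(z,x)$ and using $t+1/t\ge2$, we get

$$\frac1{n^2}\sum_{x,z}(A_R)_{xz}f_xf_z\frac{\beta_z+\kappa}{\beta_x+\kappa}\ \ge\ \frac1{n^2}f^\top A_Rf=\langle f\beta\rangle.$$

The extra $\kappa$ in the numerator contributes $\langle\kappa\phi\beta\rangle\le\kappa$. So the term subtracted in (11) is at least $\langle f\beta\rangle-\kappa$. Adding (9), we obtain

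$$f^\top(W_1^F+W')f\le\langle f\rangle^2+5\sqrt\gamma. \tag{12}$$

For general $d$ we may assume $\|d\|=1$. Put $M=\gamma^{-1/6}$ and write $d=d'+d''$, where $d''$ keeps the entries larger than $M$. Then $\langle d''\rangle\le1/M$. For $W=W_1^F$ and for $W=W'$, property (a) gives

$$d^\top Wd-d'^\top Wd'\le2d''^\top Wd\le2/M+2\gamma.$$

Apply (12) to $f=d'/M$. The total error is at most $5M^2\sqrt\gamma+4/M+4\gamma\le13\gamma^{1/6}$. □

### 5.2 Arbitrarily many parts

**Theorem 3** *Let $m=m(n)$, where the value $\infty$ is allowed, and let $n\to\infty$.*

*(i) If $m/\ln n\to\infty$, then $\varepsilon_{\rm TF}(n,m)\to9/16$.*

*(ii) If $m\to\infty$, then $\varepsilon_{\rm HP}(n,m)\to1/2$.*

**Proof.** The upper bounds follow from Propositions 2 and 3. It suffices to prove the lower bounds for $m=\infty$. Put $\delta=14\gamma^{1/6}$.

For (i), define

$$C=E-\tfrac54A_{H_1}-\tfrac{15}8A_{H_2},\qquad X=\tfrac12(W_1+W_2)+\tfrac\delta nI. \tag{13}$$

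By (d), $C$ is a pattern whose cliques have at most three vertices. A triangle with all labels $-1/4$ is positive definite. Every other triangle has the matrix

$$\begin{bmatrix}1&-7/8&-1/4\\-7/8&1&-1/4\\-1/4&-1/4&1\end{bmatrix},$$

which is the Gram matrix of $(1/4,\pm\sqrt{15}/4)$ and $(-1,0)$. So $C$ is copositive.

The matrix $X$ is nonnegative. By (a), every $d\in\mathbb R^n$ satisfies

$$d^\top Xd\ge\langle d\rangle^2+13\gamma^{1/6}\|d\|^2, \tag{14}$$

so $X\in\mathcal P$. Let $F$ be triangle-free and let $D={\rm Diag}(d)$ with $d\ge0$. By (14) and Proposition 4 for the pair $(F,F)$,

$$X\bullet D(E-2A_F)D=d^\top Xd-d^\top(W_1^F+W_2^F)d\ge0.$$

Thus $X$ has nonnegative inner product with every member of $\mathcal K({\rm TF},\infty)$. But (a) and (c) give

$$E\bullet X=1+o(1),\qquad C\bullet X=-\tfrac12\big(\tfrac14+\tfrac78\big)+o(1)=-\tfrac9{16}+o(1).$$

So $C+\mu E\notin\mathcal K({\rm TF},\infty)$ for each fixed $\mu<9/16$ and all large $n$. Now apply (2).

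For (ii), take $C=E-\frac32A_{H_1}$ and $X=W_1+\frac\delta nI$. The pattern $C$ is copositive because $H_1$ has no $K_4$. Again $X$ is nonnegative and satisfies (14).

Given $T\in{\rm HP}$, let $F$ consist of the pairs with $t_{ij}=-1$, and $F'$ of those with $t_{ij}\le0$. Then $(F,F')$ is compatible and $T=E-A_F-A_{F'}$. Proposition 4 with $k=1$ gives $X\bullet DTD\ge0$. Since $E\bullet X=1+o(1)$ and $C\bullet X=-\frac12+o(1)$, we conclude as before. □

### 5.3 Fewer than logarithmically many parts do not improve

**Theorem 4** *If $m=m(n)\ge1$ and $m/\ln n\to0$, then $\varepsilon_{\rm TF}(n,m)\to3/4$ as $n\to\infty$.*

**Proof.** Proposition 1 gives the upper bound. For the lower bound, take

$$C=E-\tfrac32A_{H_1}-2A_{H_3}.$$

By (d) and (e), this is a pattern whose only cliques with more than two vertices are triangles with all labels $-1/2$. So $C$ is copositive.

Suppose that $0\le\mu\le1$ and that $C+\mu E$ has the form (1) with $T_r=E-2A_{F_r}$. Fix $\delta\in(0,1)$ and put $\sigma_*=(\delta^2/14)^m$. Since $m=o(\ln n)$, we have $\gamma\le\delta\sigma_*^2/2$ for large $n$.

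For a vertex set $U$, write $\chi$ for its indicator vector and $\sigma=|U|/n$. We claim that some $U$ with $\sigma\ge\sigma_*$ has all its vectors $v_i$ in one cell and satisfies

$$\chi^\top W_1^{F_r}\chi\le\delta\sigma^2\qquad\text{for all } r. \tag{15}$$

Start with the vertices of the most populated cell, so that $\sigma\ge(\delta/7)^m$. Let $R_r$ be given by Lemma 4 for $(F_r,F_r\cap G_1)$ and $\rho=\rho_1$. If $\sigma\ge\sigma_*$ and (15) fails for $r$, then (b) gives

$$n^{-2}\chi^\top A_{R_r}\chi>\delta\sigma^2-\gamma\ge\delta\sigma^2/2.$$

So some $z\in U$ has more than $\delta|U|/2$ neighbors in $U$ in the graph $R_r$. Replace $U$ by $U\cap R_r(z)$. By Lemma 4, this set and all its subsets satisfy $\chi^\top W_1^{F_r}\chi\le\gamma\le\delta\sigma_*^2$.

After at most $m$ such steps we still have $\sigma\ge(\delta/7)^m(\delta/2)^m=\sigma_*$. So an index that has been used never violates (15) again. The process therefore stops within $m$ steps, which proves the claim.

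For $k=1,3$, put $X_k=\sigma^{-2}{\rm Diag}(\chi)W_k{\rm Diag}(\chi)$. By (a), $|E\bullet X_k-1|\le\gamma/\sigma\le\delta$. Property (a) also gives $W_k+\frac\gamma nI\in\mathcal P$, so $p_{ii}\le2$ implies

$$P\bullet X_k\ge-2\gamma/\sigma\ge-\delta.$$

By (c), the entries of $X_k$ outside $H_k$ sum to at most $\gamma/\sigma^2\le\delta$. Hence, with absolute implied constants,

$$C\bullet X_1=-\tfrac12+\mathcal O(\delta),\qquad C\bullet X_3=-1+\mathcal O(\delta).$$

By (15), $T_r\bullet X_1\ge1-3\delta$. Since $T_r\ge-E$, also $T_r\bullet X_3\ge-1-\delta$.

Take the inner product of (3) with $X_1$ and with $X_3$. With $Y=\sum_ry_r\le2$, this gives

$$\mu-\tfrac12\ge Y-\mathcal O(\delta),\qquad \mu-1\ge-Y-\mathcal O(\delta).$$

Adding the two inequalities yields $\mu\ge\frac34-\mathcal O(\delta)$. As $\delta$ is arbitrary, (2) completes the proof. □

## 6 Relations between bounds

The limiting errors are ordered as follows:

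$$\frac12<\mu_2<\frac9{16}<\mu_1=\frac{\sqrt5-1}2<\frac{\pi^2}6-1<\frac34<\mu_0=1.$$

So, for large $n$, one Hoffman–Pereira cut chosen in $\mathcal O(n^3)$ operations has a better guarantee than any fixed number of optimally chosen Motzkin–Straus cuts. Two such cuts have a better guarantee than all triangle-free parts together. These comparisons concern worst cases and do not assert domination on each instance.

Level one of the linear hierarchy in [5] is the closed-form bound $\min_{i,j,k}(q_{ij}+q_{ik}+q_{jk})/3$. On the instance (13) it is at least $-1/2$, whereas $\ell_C^{{\rm TF},\infty}\le-9/16+o(1)$. For the identity matrix of order $n\ge3$ it is $0$, whereas $\ell^{\rm cop}_{I}=1/n$. For large $n$, this cheap bound is thus incomparable with the best triangle-free decomposition bound, however many parts are allowed.

**Remark 1** *The lower bound $1/2$ also applies to a wider class of edge-optimal parts: those with constant diagonal whose minimum on every two-dimensional face of $\Delta$ is attained on an edge. Every such $T$ satisfies $T-\ell_TE\in\mathcal K({\rm HP},\infty)$.*

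This is clear if no entry of $T$ is below the diagonal value. Otherwise scale $T$ and shift it by a multiple of $E$, so that its diagonal is $1$ and its smallest entry is $-1$.

Suppose that $t_{ik},t_{jk}<-\theta$ with $i\ne j$ and $0<\theta<1$. The minimum on the face $ijk$ is attained at the midpoint of an edge with smallest entry. The first-order condition there shows that the other two off-diagonal entries have a nonnegative sum. This forces $t_{ij}>\theta$.

Now let $T^\theta$ be $-1$ where $T$ is below $-\theta$, $1$ where $T$ is above $\theta$, and $0$ elsewhere. Then $T^\theta\in{\rm HP}$ and $T\ge\int_0^1T^\theta\,d\theta$, where the integral is a finite sum. Hence $\ell_T=0$, and the claim follows.

We have not determined the error for triangle-free parts when $m$ is proportional to $\log n$, or for Motzkin–Straus cuts when their number grows with $n$.
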